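# A Simpler Analysis of Greedy SGD with Approximate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy SGD draws several samples and takes a gradient step on the one whose approximate loss is largest. The main theorem of Das et al. (2024) bounds its expected loss on smooth convex problems. Their proof treats the expected maximum loss as a surrogate objective, differentiates it, and uses its convexity. We give a proof that needs no regularity of this surrogate. It rests on a two-line estimate for one gradient step on one function, which holds however that function was chosen. We recover the theorem in full and remove a factor $1/(1-\eta L)$ from its first term. The same proof covers noisy losses and uniform sampling. We also shorten the proof of their bound on the effect of noise, improve its constant, and drop its restriction on the noise level.

## 1. Introduction

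Consider minimizing a population loss $F(\mathbf w)=\mathbb E_{\mathbf x\sim\mathcal D}[f(\mathbf w,\mathbf x)]$ over $\mathbf w\in\mathbb R^d$ by steps of the form

$$\mathbf w_+=\mathbf w-\eta\nabla f(\mathbf w,\widehat{\mathbf x}). \tag{1}$$

Stochastic gradient descent (SGD) draws $\widehat{\mathbf x}$ from $\mathcal D$. **Greedy SGD (GSGD)** draws $R$ candidates and keeps the one with the largest approximate loss. Das et al. (2024), cited below as [D], prove a convergence bound for GSGD that can beat the standard SGD bound during the early iterations [D, Theorem 5.7].

Greedy selection makes the gradient in (1) a biased estimate of $\nabla F$. The analysis in [D] therefore looks for another objective for which the estimate is unbiased. We show that this step is unnecessary. If the loss function is analyzed *before* any expectation is taken, only two facts about the selected sample matter. Its expected loss at the current point is large, and its expected loss at a minimizer is bounded. Both follow directly from the definitions of the constants in the theorem.

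Our **contributions** are as follows.

**(a)** In Section 5, we prove one bound for arbitrary selection rules (Theorem 5.4).

- It implies the main theorem of [D], for the same step-sizes and with a smaller first term (Corollary 5.5).
- It also implies their bounds for SGD and for GSGD with noisy losses (Remark 5.6 and Corollary 5.10).

**(b)** In Section 5.1, we bound the effect of noise using a pointwise comparison and Jensen's inequality (Theorem 5.11). This replaces a tail bound and an auxiliary optimization lemma in [D].

## 2. Related Work

**Selecting samples with large losses.** Kawaguchi and Lu (2020) analyze ordered SGD by showing that its update is an unbiased subgradient of a rank-weighted objective. The proof in [D] takes the analogous route with the expected maximum loss. The setting, the constants $\rho_R^*$ and $\Delta_R$, and the noise model used here all come from [D]. We know of no other written proof of their theorem.

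**Bounds for individual gradient steps.** Proving a deterministic inequality and averaging afterwards is the usual method of online learning. For nonnegative smooth convex losses, the standard argument uses the self-bounding property $\|\nabla f\|^2\le 2Lf$; see Srebro et al. (2010) and Shalev-Shwartz and Ben-David (2014, Theorem 14.13). We borrow this viewpoint, along with the standard use of the squared distance to the solution set as a potential. For linear prediction with the squared loss, our Lemma A.2 is the classical Widrow–Hoff potential inequality; see Cesa-Bianchi et al. (1993) and, for this exact form, Schapire (2006). Our proof of the lemma shifts the comparison point along the gradient. The shift is suggested by the classical relation between gradient steps on a Moreau envelope and proximal steps (Moreau, 1965).

**Sharp constants for SGD.** For unbiased sampling, Cortild et al. (2025, Theorem 4.1) already obtain a first term without the factor $1/(1-\eta L)$, using cocoercivity and a Lyapunov analysis. We claim no improvement for SGD itself.

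## 3. Notation

Boldface letters denote vectors, and $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. Gradients of $f$ are taken in its first argument. We write $[t]_+=\max(t,0)$.

## 4. Problem Setting

At a point $\mathbf w$, we receive fresh i.i.d. candidates $\mathbf x^{(1)},\dots,\mathbf x^{(R)}\sim\mathcal D$ and approximate losses $\widetilde f(\mathbf w,\mathbf x^{(j)})$.

**Definition 4.1 (Selection rule).** A selection rule is a possibly randomized procedure that returns one of these candidates, denoted by $\widehat{\mathbf x}$.

All losses and rules are taken to be measurable, and $F$ is taken to be finite.

### 4.1 Greedy SGD (GSGD) Algorithm

From a fixed $\mathbf w_0$, we iterate

$$\mathbf w_{k+1}=\mathbf w_k-\eta\nabla f(\mathbf w_k,\widehat{\mathbf x}_k),$$

where $\widehat{\mathbf x}_k$ is the candidate selected at $\mathbf w_k$. The output after $K\ge1$ steps is $\overline{\mathbf w}_K=\frac1K\sum_{k=0}^{K-1}\mathbf w_k$.

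GSGD selects a candidate that maximizes $\widetilde f(\mathbf w_k,\cdot)$, while SGD selects uniformly. We allow the rule used at each step to depend on the past, so ties may be broken arbitrarily.

## 5. GSGD for Smooth Convex Objectives

We first fix the assumptions and constants.

**Assumption 5.1 (Losses).** Each $f(\cdot,\mathbf x)$ is nonnegative, convex and $L$-smooth.

This is implied by Assumptions 5.1–5.4 of [D]. As in that paper, $\Phi_F=\arg\min F$ is assumed to be nonempty and compact. Put

$$F^*=\min F,\qquad D(\mathbf w)=\min_{\mathbf u\in\Phi_F}\|\mathbf w-\mathbf u\|,\qquad D_0=D(\mathbf w_0).$$

**Assumption 5.2 (Argmax preservation).** Among the candidates, $\widetilde f(\mathbf w,\cdot)$ and $f(\mathbf w,\cdot)$ have the same maximizers.

**Definition 5.3** ([D, Definition 5.6]). Set

$$\widehat F_R(\mathbf w)=\mathbb E\Big[\max_{1\le j\le R}f(\mathbf w,\mathbf x^{(j)})\Big],\qquad \rho_R^*=\inf_{\mathbf w\notin\Phi_F}\frac{\widehat F_R(\mathbf w)}{F(\mathbf w)},$$

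and let $\Delta_R$ be any upper bound for $\widehat F_R$ on $\Phi_F$.

**Theorem 5.4 (Any selection rule).** Let Assumption 5.1 hold, and let $0<\eta<1/L$ and $\rho>0$. Suppose that the rule used at each step satisfies

$$\mathbb E[f(\mathbf w,\widehat{\mathbf x})]\ge\rho F(\mathbf w)\qquad\text{for all }\mathbf w\notin\Phi_F. \tag{2}$$

Then, for every $K\ge1$,

$$\mathbb E[F(\overline{\mathbf w}_K)]\le\frac{D_0^2}{2\rho\eta K}+\frac{\Delta_R}{\rho(1-\eta L)}. \tag{3}$$

The proof is in Appendix B.

Under Assumption 5.2, GSGD has $\mathbb E[f(\mathbf w,\widehat{\mathbf x})]=\widehat F_R(\mathbf w)$. So (2) holds with $\rho=\rho_R^*\ge1$ by definition, and we obtain the following.

**Corollary 5.5 (GSGD).** Under Assumptions 5.1 and 5.2, GSGD with $0<\eta<1/L$ satisfies

$$\mathbb E[F(\overline{\mathbf w}_K)]\le\frac{D_0^2}{2\rho_R^*\eta K}+\frac{\Delta_R}{\rho_R^*(1-\eta L)}\le\frac{D_0^2}{2\rho_R^*\eta(1-\eta L)K}+\frac{\Delta_R}{\rho_R^*(1-\eta L)}.$$

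The rightmost expression is exactly the bound of [D, Theorem 5.7].

**Remark 5.6 (SGD).** Uniform selection is equivalent to drawing a single candidate. Taking $R=1$, $\rho=1$ and $\Delta_1=F^*$ in (3) therefore implies the SGD bound in [D, Theorem 5.8].

**Remark 5.7 (What the proof avoids).** The proof in [D] identifies the expected selected gradient with $\nabla\widehat F_R$, which means differentiating through both a maximum and an expectation. It then uses the convexity of $\widehat F_R$ and bounds the second moment of the gradient separately. We need none of these three steps.

Our proof also treats iterates that lie in $\Phi_F$. The proof in [D] applies $\widehat F_R\ge\rho_R^*F$ at every iterate, but this inequality can fail on $\Phi_F$ (Appendix D). The short Case 2 in Appendix B is needed only to close this gap.

### 5.1 Beyond Argmax Preservation

We now turn to the noise model of [D].

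**Assumption 5.8 (Noisy losses).** For some $\mu(\mathbf w)\in\mathbb R$ and $\sigma\ge0$,

$$\widetilde f(\mathbf w,\mathbf x^{(j)})=f(\mathbf w,\mathbf x^{(j)})\,e^{\mu(\mathbf w)+\sigma\zeta_j}.$$

Here the $\zeta_j$ are fresh i.i.d. variables with mean $0$ and variance $1$, independent of the candidates.

**Definition 5.9.** For GSGD under Assumption 5.8, with a fixed convention for ties, set

$$\widehat F_{R,\mathrm{approx}}(\mathbf w)=\mathbb E[f(\mathbf w,\widehat{\mathbf x})],\qquad \rho^*_{R,\mathrm{approx}}=\inf_{\mathbf w\notin\Phi_F}\frac{\widehat F_{R,\mathrm{approx}}(\mathbf w)}{F(\mathbf w)}.$$

Condition (2) again holds by definition, so Theorem 5.4 applies.

**Corollary 5.10 (GSGD with noisy losses).** Under Assumptions 5.1 and 5.8, GSGD with $0<\eta<1/L$ satisfies (3) with $\rho=\rho^*_{R,\mathrm{approx}}$. (The bound is read as vacuous if this constant is zero.)

This implies [D, Theorem 5.14]. Avoiding the surrogate is particularly useful here. The function $\widehat F_{R,\mathrm{approx}}$ is no longer defined as an expected maximum of convex functions, so the arguments for convexity and for the gradient identity do not carry over to it.

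For two candidates, the cost of noise has a simple bound.

**Theorem 5.11 (Effect of noise).** Let $f\ge0$, let Assumption 5.8 hold with any $\sigma\ge0$, and put $q(\sigma)=1-\tfrac12\big(1-e^{-\sqrt2\sigma}\big)$. Then

$$\widehat F_{2,\mathrm{approx}}(\mathbf w)\ge q(\sigma)\,\widehat F_2(\mathbf w)\quad\text{for all }\mathbf w,\qquad\text{and}\qquad \rho^*_{2,\mathrm{approx}}\ge q(\sigma)\,\rho_2^*.$$

The proof is in Appendix C. This strengthens [D, Theorem 5.15], which has $0.72$ in place of $\frac12$ and requires $\sigma\le\frac1{2\sqrt2}$.

## 6. Conclusion and Limitations

The convergence bound for GSGD follows from one deterministic inequality and a telescoping sum. The selection rule enters only through two expected losses, so exact, noisy and uniform selection share one proof.

The original convergence proof is already short. Our simplification lies in removing the analysis of the surrogate, and the telescoping and averaging steps are the standard ones. Like [D], we need convex losses and $\eta<1/L$, and the limiting value of the bound may exceed $F^*$. We do not revisit their Gaussian calculations or their experiments on early exiting.

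# Appendix

## A. Preliminaries for the Proofs

**Fact A.1** (standard; see Nesterov, 2018). If $h$ is $L$-smooth and $\lambda\in[0,1]$, then

$$h\big((1-\lambda)\mathbf z+\lambda\mathbf y\big)\ge(1-\lambda)h(\mathbf z)+\lambda h(\mathbf y)-\tfrac L2\lambda(1-\lambda)\|\mathbf z-\mathbf y\|^2.$$

*Proof.* The function $\frac L2\|\cdot\|^2-h$ has a monotone gradient by Cauchy–Schwarz, so it is convex. The display is its convexity inequality, rearranged. ∎

**Lemma A.2 (One gradient step).** Let $h:\mathbb R^d\to[0,\infty)$ be convex and $L$-smooth, and let $0<\eta<1/L$. For any $\mathbf w$ and $\mathbf u$, with $\mathbf g=\nabla h(\mathbf w)$,

$$h(\mathbf w)+\frac{\|\mathbf w-\eta\mathbf g-\mathbf u\|^2-\|\mathbf w-\mathbf u\|^2}{2\eta}\le\frac{h(\mathbf u)}{1-\eta L}. \tag{4}$$

*Proof.* Take $\lambda=\eta L$, $\mathbf z=\mathbf u+\eta\mathbf g$ and $\mathbf y=\mathbf z-\mathbf g/L$, so that $(1-\lambda)\mathbf z+\lambda\mathbf y=\mathbf u$. Fact A.1 with $h(\mathbf y)\ge0$, followed by convexity at $\mathbf w$, gives

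$$\frac{h(\mathbf u)}{1-\eta L}\ \ge\ h(\mathbf u+\eta\mathbf g)-\frac\eta2\|\mathbf g\|^2\ \ge\ h(\mathbf w)+\langle\mathbf g,\mathbf u-\mathbf w\rangle+\frac\eta2\|\mathbf g\|^2.$$

The last expression equals the left side of (4). ∎

## B. Proof of Theorem 5.4

Fix a rule satisfying (2). We claim that, for every $\mathbf w$ and every $\eta\in(0,1/L)$, the step (1) satisfies

$$\rho F(\mathbf w)+\frac{\mathbb E[D(\mathbf w_+)^2]-D(\mathbf w)^2}{2\eta}\le\frac{\Delta_R}{1-\eta L}. \tag{5}$$

Let $\mathbf u$ be a point of $\Phi_F$ nearest to $\mathbf w$. Apply Lemma A.2 to $h=f(\cdot,\widehat{\mathbf x})$, use $D(\mathbf w_+)\le\|\mathbf w_+-\mathbf u\|$, and take expectations:

$$\mathbb E[f(\mathbf w,\widehat{\mathbf x})]+\frac{\mathbb E[D(\mathbf w_+)^2]-D(\mathbf w)^2}{2\eta}\le\frac{\mathbb E[f(\mathbf u,\widehat{\mathbf x})]}{1-\eta L}. \tag{6}$$

Because $\widehat{\mathbf x}$ is one of the candidates, $\mathbb E[f(\mathbf u,\widehat{\mathbf x})]\le\widehat F_R(\mathbf u)\le\Delta_R$.

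*Case 1: $\mathbf w\notin\Phi_F$.* Substituting (2) into (6) gives (5).

*Case 2: $\mathbf w\in\Phi_F$.* Case 1 shows that

$$\rho F^*\le \frac{D(\mathbf v)^2}{2t}+\frac{\Delta_R}{1-tL}\qquad\text{for all }\mathbf v\notin\Phi_F\text{ and }t\in(0,1/L).$$

Let $\mathbf v$ approach the compact set $\Phi_F$ from outside, and then let $t\to0$. This gives $\rho F(\mathbf w)=\rho F^*\le\Delta_R$. Also, since $\mathbf u=\mathbf w$, (6) gives

$$\frac{\mathbb E[D(\mathbf w_+)^2]}{2\eta}\le\frac{\eta L}{1-\eta L}\,\Delta_R.$$

Adding the last two bounds gives (5).

Now apply (5) at $\mathbf w_k$, conditionally on the past, and take expectations. By induction on $k$, all of these expectations are finite. Summing over $k=0,\dots,K-1$ and dropping $\mathbb E[D(\mathbf w_K)^2]\ge0$ yields

$$\rho\sum_{k=0}^{K-1}\mathbb E[F(\mathbf w_k)]\le\frac{D_0^2}{2\eta}+\frac{K\Delta_R}{1-\eta L}.$$

Since $F$ is convex, $F(\overline{\mathbf w}_K)\le\frac1K\sum_{k=0}^{K-1}F(\mathbf w_k)$. Dividing by $\rho K$ proves (3). ∎

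## C. Proof of Theorem 5.11

Condition on the two candidates, and label them so that their true losses at $\mathbf w$ satisfy $f_1\ge f_2$. The variable $Z=\zeta_2-\zeta_1$ is symmetric, and $\mathbb E|Z|\le(\mathbb EZ^2)^{1/2}=\sqrt2$.

The second candidate can be selected only if $f_2\ge f_1e^{-\sigma Z}$. Hence, whichever candidate is selected,

$$f(\mathbf w,\widehat{\mathbf x})\ge f_1\,e^{-\sigma[Z]_+}.$$

By symmetry and Jensen's inequality,

$$\mathbb E\big[e^{-\sigma[Z]_+}\big]=\frac{1+\mathbb E\big[e^{-\sigma|Z|}\big]}2\ge\frac{1+e^{-\sqrt2\sigma}}2=q(\sigma).$$

Averaging over the candidates gives $\widehat F_{2,\mathrm{approx}}(\mathbf w)\ge q(\sigma)\widehat F_2(\mathbf w)$. For the second claim, divide by $F(\mathbf w)$ and take the infimum over $\mathbf w\notin\Phi_F$. ∎

## D. Remaining Details for Remark 5.7

This example is not used in the proofs. Let $d=1$ and $R=2$, let $x$ be uniform on $\{-1,1\}$, and set $f(w,x)=h(2+xw)$, where

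$$h(t)=\begin{cases}0,&t\le0,\\ t^2/2,&0\le t\le1,\\ t-1/2,&t\ge1.\end{cases}$$

Each loss is convex and $1$-smooth with minimum $0$. We have $h(t)\ge t-\frac12$, with equality exactly when $t\ge1$. Hence $F^*=\frac32$ and $\Phi_F=[-1,1]$.

Put $a=h(2+|w|)$ and $b=h(2-|w|)$, so that $F=(a+b)/2$ and $\widehat F_2=(3a+b)/4$.

- For $|w|>1$, we have $a>\frac52>5b$, which gives $\widehat F_2(w)>\frac43F(w)$. Thus $\rho_2^*\ge\frac43$.
- For $|w|\le1$, we have $\widehat F_2(w)=(3+|w|)/2$.

It follows that $\widehat F_2(0)=F(0)<\rho_2^*F(0)$, so the inequality $\widehat F_R\ge\rho_R^*F$ can fail on $\Phi_F$. Moreover, $\widehat F_2$ is not differentiable at $0$, so a proof through the surrogate must in general use subgradients.
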